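\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\sat}{\operatorname{sat}}
\begin{document}

\begin{center}
{\LARGE Non-overshooting sliding mode under measurement noise:\\[4pt] the least clearance and the optimal second-order noise gain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\emph{Abstract:} A vehicle with a noisy sensor must stop short of a boundary that it may not cross. We determine how far short, for an integrator chain with control bound $k$ and matched disturbance bound $L<k$, among causal controllers that reject the disturbance exactly once the noise has ceased. For the double integrator with only a position measurement, whose noise is bounded by $N$, the least clearance is $c_*N$, where
\[
c_*=\frac{k+3L}{k-L}.
\]
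At this clearance the best guaranteed noise-free convergence is exponential, with rate $(k-L)/\sqrt{8LN}$. Every larger clearance can be reached in finite time. An explicit output-feedback sliding mode law attains these limits. It avoids overshoot from every initial state from which perfect state feedback could do so. The same constant $c_*$ is the least asymptotic gain from noise to position error, and it is attained without knowledge of the noise level. For chains of any order, with a position sensor and possibly derivative sensors, all with known noise bounds, we determine the infimum of the possible clearances. With a position sensor alone it is an explicit function of the Landau--Kolmogorov constants of the half-line.

\bigskip
\textbf{Nomenclature}

\begin{tabular}{ll}
$e$, $v$ & signed distance to the boundary, and its derivative\\
$m$, $x$ & order of the chain, and its state\\
$u$, $k$ & control, and its bound\\
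$d$, $L$ & disturbance, and its bound\\
$a$ & guaranteed braking authority $k-L$\\
$y$, $n$ & measurement, and its noise\\
$N$, $\bar N$ & noise bound, and noise bound used in the design\\
$r$ & set-point (clearance)\\
$\sigma$ & sliding function\\
$w_+$, $w_-$ & $\max\{w,0\}$ and $\max\{-w,0\}$\\
$\jet f(t)$ & $(f(t),\dot f(t),\dots,f^{(m-1)}(t))$\\
$p_x(\theta)$ & Taylor polynomial $\sum_{j=0}^{m-1}x_j\theta^j/j!$
\end{tabular}

\section{Introduction}

This paper concerns non-overshooting control when the input is bounded, the disturbance is unknown and the sensor is imperfect. In landing or docking, the error may approach zero but must not change sign.

Wang and Mao [1] proposed a bounded-gain second-order sliding mode (2-sliding mode) for this task and flew it on a UAV. They argue that the sliding surface filters out fast noise (their Remark 5.3), and they list slow measurement errors as a limitation (their Section 8.3). This raises a quantitative question. If only the amplitude of the noise is known, how close to the boundary can any controller settle without risking an overshoot, and how fast? A constant bias shows that the clearance is at least the noise bound. The true answer is larger, because noise can also conceal a velocity that the bounded actuator must then remove.

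Non-overshooting state feedback has been developed by backstepping [2], by homogeneous design [3] and by quasi-continuous sliding modes [4, 5]. Output-feedback safety under input bounds can be certified by allowing for a bound on the estimation error, as in [6]. These are sufficient conditions, and they do not identify the least possible clearance.

For homogeneous sliding mode control, Levant [7, 8] proved that noise of size $N$ causes a steady error of order $N$. The factor depends on the controller, and to our knowledge its best value under an input bound has not been found. A recent lower bound for all causal controllers of the double integrator [9] concerns the error caused by sampling exact measurements.

The closest work is on differentiation. Seeber and Haimovich [10] proved that the optimal error of an exact first-order differentiator is $\sqrt{8LN}$, and they have since treated all orders [11]. Our lower bounds adapt their pairs of indistinguishable signals to a closed loop. The matching upper bounds need a further idea. Braking against one possible state pushes every other possible state the same way, so the demands of different states may conflict. We show that for the double integrator no conflict occurs at the gain $c_*$, even between states that require different noise levels.

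The contributions are: 1) for the double integrator with a position sensor, the least clearance, the best convergence rate at that clearance and the least asymptotic noise gain; 2) an explicit sliding function that attains these values, with finite-time and smoothed variants; 3) the infimum of the clearances for every order, with or without derivative sensors. Throughout, time is continuous, the input gain and $L$ are known, and the controllers may store past data.

\section{Problem description and analysis}

\emph{2.1 Plant and controllers}

Consider, for $m\ge2$, the error system
\begin{equation}
e^{(m)}=u+d,\qquad y=e+n,\qquad |u|\le k,\quad |d|\le L,\quad 0<L<k, \tag{1}
\end{equation}
with state $x=(x_0,\dots,x_{m-1})=\jet e$. The signals $u$ and $d$ are measurable. The noise is continuous, with no restriction on how fast it varies. For $m=2$ this is the error system of [1] after the known terms are cancelled, with the reference acceleration included in $d$.

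A \emph{controller} specifies, for each $t>0$, which records $(y,u)|_{[0,t]}$ are allowed. A \emph{solution} is a trajectory of (1) all of whose initial records are allowed. We require only that, for all $d$ and $n$ under consideration, a solution on $[0,\infty)$ exists from each initial state, and that each solution on a compact interval extends to $[0,\infty)$. This covers well-posed static, dynamic and hybrid feedbacks, including those with non-unique Filippov solutions. A property of a controller must hold for all its solutions.

\bigskip
\emph{2.2 States from which overshoot can be avoided}

For $\alpha>0$ define
\begin{equation}
B_\alpha(x)=\min_{\theta\ge0}\Big[p_x(\theta)+\frac{\alpha\theta^m}{m!}\Big],\qquad B=B_a . \tag{2}
\end{equation}
This function is continuous in $(\alpha,x)$, and $B(x)\le e$. For $m=2$ we have $B=e-v_-^2/(2a)$, the distance to the boundary minus the braking distance. The following comparison is standard.

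\medskip
\textbf{Lemma 2.1} (\emph{Braking}): (i) If $d=-L$ after time $t$, then for any input there is $s\ge t$ with $e(s)\le B(x(t))$.

(ii) If $u=k$ at almost every time at which $B(x)<0$, then
\begin{equation}
e(t)\ge\min\{0,B(x(0))\}\quad\text{for all }t\ge0. \tag{3}
\end{equation}

All proofs are collected in the Appendix.

\medskip
\textbf{Remark 2.1:} By (i), no input bounded by $k$ can guarantee $e\ge0$ from a state with $B<0$, even if the state is known. Claims of global non-overshooting with bounded gain, such as that in [1], need this restriction. Inequality (3) therefore says that overshoot is avoided whenever it can be, and otherwise has the least possible worst-case size.

\bigskip
\emph{2.3 Performance metrics}

Fix a noise bound.

1) A controller is \emph{non-overshooting} from an initial state if $e(t)\ge0$ for all $t$, all $d$ and all noises within the bound.

2) It is \emph{exact at $r$} if $e(t)\to r$ for all initial states, all $d$ and all noises within the bound that vanish from some time on. We call $r$ its \emph{clearance}.

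3) It has \emph{asymptotic noise gain $c$} if $\limsup|e|\le c\limsup|n|$ for all initial states, all $d$ and all bounded noises.

\section{Noise-optimal non-overshooting 2-sliding mode}

In this section $m=2$ and only the position is measured. Note that
\begin{equation}
c_*=\frac{k+3L}{k-L}=1+\frac{4L}{a},\qquad c_*N=N+\frac{8LN}{2a}. \tag{4}
\end{equation}
Thus $c_*N$ is a position error $N$ plus the braking distance from the speed $\sqrt{8LN}$.

\bigskip
\emph{3.1 Limits that hold for every controller}

\medskip
\textbf{Theorem 3.1} (\emph{Lower bounds}): Let the noise bound be $N>0$, and put $t_*=(2+\sqrt2)\sqrt{N/L}$.

(i) If a controller is exact at $r$, then from every initial state it has a solution with $|n|\le N$ and $\liminf e(t)\le r-c_*N$.

(ii) If a controller is non-overshooting from some initial state, then it has a noise-free solution from that state with
\begin{equation}
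e(t)-c_*N\ \ge\ \big(e(t_*)-c_*N\big)\exp\Big(-\frac{a(t-t_*)}{\sqrt{8LN}}\Big),\qquad t\ge t_*. \tag{5}
\end{equation}

Part (ii) applies even to a controller designed for one known initial state.

\bigskip
\emph{3.2 Configuration of the sliding function}

Choose a set-point $r$, a gain $c\ge c_*$, a design bound $\bar N>0$ and a smoothing width $\varepsilon\ge0$. Put
\[
\gamma=2a(c-1)\ge8L,\qquad W=2\sqrt{\bar N/L}.
\]
For $t\ge W$, the sliding function is computed from the data on $[t-W,t]$ in three steps.

Step 1: Form the increments of the measurement, corrected for the known input:
\begin{equation}
g_t(T)=y(t)-y(t-T)+\int_0^T(T-s)\,u(t-s)\,ds,\qquad 0\le T\le W. \tag{6}
\end{equation}

Step 2: For each trial velocity $\xi$, compute a lower bound on the noise needed to explain it:
\begin{equation}
M_t(\xi)=\frac12\max_{0\le T\le W}\Big\{|g_t(T)-\xi T|-\frac{LT^2}{2}\Big\}\ \ge0. \tag{7}
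\end{equation}

Step 3: In each direction, find the most dangerous velocity after a penalty for the noise that it needs:
\begin{align}
Q^\pm(t)&=\max\Big(\{0\}\cup\big\{\xi_\pm^2-\gamma M_t(\xi):\ M_t(\xi)\le\bar N\big\}\Big), \tag{8}\\
\sigma(t)&=y(t)-r+\frac{Q^+(t)-Q^-(t)}{2a}. \tag{9}
\end{align}
The function $M_t$ is convex and tends to infinity with $|\xi|$. Hence (8) is a scalar maximization over a compact interval, which may be empty.

The quantity (7) is related to the noise estimate in [10]. The penalty in (8) is in the spirit of worst-case certainty equivalence in $H_\infty$ control [12], with noise amplitude in place of energy.

\medskip
\textbf{Lemma 3.1} (\emph{Bounds on the sliding function}): Suppose that $|n|\le N\le\bar N$ on $[t-W,t]$. Then, at time $t$,
\begin{equation}
\frac{v_+^2}{2a}-\psi(v_-)-cN\ \le\ \sigma-(e-r)\ \le\ -\frac{v_-^2}{2a}+\psi(v_+)+cN, \tag{10}
\end{equation}
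where
\begin{equation}
\psi(w)=\frac{w^2}{2a}+\tau w,\qquad \tau=\frac{\sqrt{8L(N+\bar N)}}{a}. \tag{11}
\end{equation}
If $c>c_*$, then (10) also holds with
\begin{equation}
\psi(w)=\frac{c-1}{c-c_*}\,\frac{w^2}{2a}. \tag{12}
\end{equation}

\textbf{Remark 3.1:} The robust time-optimal switching function is $e-r+v|v|/(2a)$ [13]. Inserting a velocity estimate into it gives an error bound that grows with $|v|$. By (10), the error of $\sigma$ in the direction that delays braking is at most $cN$ at every speed. All speed-dependent error is in the direction of braking early.

\bigskip
\emph{3.3 Design of the ideal and smoothed controllers}

Apply $u=k$ for $t<W$. For $t\ge W$ apply
\begin{equation}
u\in-k\Sign\sigma\quad(\varepsilon=0),\qquad\qquad u=-k\sat(\sigma/\varepsilon)\quad(\varepsilon>0). \tag{13}
\end{equation}
Here $\Sign0=[-1,1]$, and $\sat$ is the projection onto $[-1,1]$.

\medskip
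\textbf{Theorem 3.2} (\emph{Attainment}): The law (13) is a controller in the sense of Section 2.1. For every initial state and disturbance, its solutions have the following properties.

(i) If $|n(t)|\le N\le\bar N$ for all large $t$, then, with $C$ depending on the solution,
\begin{equation}
|e(t)-r|\le cN+\varepsilon+C\exp\Big(-\frac{at}{\sqrt{8L(N+\bar N)}}\Big). \tag{14}
\end{equation}

(ii) If in addition $c>c_*$, then $|e-r|\le cN+\varepsilon$ from some finite time on.

(iii) If $|n(t)|\le\bar N$ for all $t$ and $r\ge c\bar N+\varepsilon$, then (3) holds.

(iv) If $\varepsilon>0$ and $\sup|n|<\bar N$, then $u$ is continuous on $[W,\infty)$.

\medskip
The value $N=0$ is allowed in (i) and (ii). The controller does not know $N$.

\medskip
\textbf{Remark 3.2} (\emph{The three regimes}): Let the noise bound be $N>0$, and take $\bar N=N$, $\varepsilon=0$ and, when $r\ge c_*N$, $c=r/N$. Theorems 3.1 and 3.2 give the following.

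1) If $r<c_*N$, no controller that is exact at $r$ is non-overshooting from any initial state.

2) If $r=c_*N$, the law (13) is exact at $r$ and non-overshooting from all states with $B\ge0$. Without noise it converges with exponential rate $a/\sqrt{8LN}$. No non-overshooting controller can guarantee a higher rate, or finite-time convergence, from a distant initial state. Indeed, the right side of (5) is positive whenever $e(0)+v(0)t_*-(k+L)t_*^2/2>c_*N$.

3) If $r>c_*N$, the law (13) is non-overshooting from the same states. Once the noise ceases, it reaches the 2-sliding mode $e=r$, $v=0$ in finite time.

In [1] the final approach follows a linear law whose rate $k_1$ is chosen as a compromise between speed and filtering. Regime 2) gives the exact ceiling on such a rate at the least clearance.

\bigskip
\emph{3.4 Design without a noise bound}

\medskip
\textbf{Theorem 3.3} (\emph{Optimal noise gain}): The least asymptotic noise gain of a controller for (1) with $m=2$ is $c_*$. It is attained by applying $u=k$ for $t<1$, and afterwards (6)--(9) and (13) with
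\[
r=\varepsilon=0,\qquad c=c_*,\qquad W=t/2,\qquad \bar N=Lt^2/16 .
\]

\section{Non-overshooting control for chains of any order}

\emph{4.1 Model with several sensors}

The controller of [1] measures velocity as well as position. We now allow any order $m\ge2$ and any set of sensors $J\subset\{0,\dots,m-1\}$ with $0\in J$:
\begin{equation}
y_j=e^{(j)}+n_j\quad(j\in J),\qquad \ell(t):=\max_{j\in J}\frac{|n_j(t)|}{N_j}\le1. \tag{15}
\end{equation}
The noises are continuous and the bounds $N_j>0$ are known. The definitions of Section 2 apply with $y=(y_j)_{j\in J}$.

For an interval $I$, let $\mathcal F(I,\lambda)$ consist of the functions $\delta$ on $I$ with Lipschitz $(m-1)$-th derivative such that
\[
|\delta^{(m)}|\le2L,\qquad |\delta^{(j)}|\le\lambda N_j\quad(j\in J).
\]
The set $K=\{\jet\delta(0):\delta\in\mathcal F((-\infty,0],1)\}$ is symmetric and compact. Define
\begin{equation}
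r_*=-\min_{\xi\in K}B(\xi)=\max_{\xi\in K}\ \max_{\theta\ge0}\Big[p_\xi(\theta)-\frac{a\theta^m}{m!}\Big]\ \ge N_0 . \tag{16}
\end{equation}

\emph{4.2 The least clearance}

\medskip
\textbf{Theorem 4.1} (\emph{Clearance for every order}): (i) If a controller is exact at $r$ and non-overshooting from some initial state, then $r\ge r_*$.

(ii) For every $r>r_*$ there are a controller and a constant $C$ such that, for all initial states, all disturbances and all noises satisfying (15), inequality (3) holds and
\begin{equation}
\limsup_{t\to\infty}|e(t)-r|\le C\limsup_{t\to\infty}\ell(t). \tag{17}
\end{equation}
If the noises vanish from some time on, then $e=r$ from some finite time on.

\medskip
To evaluate $r_*$ we use a theorem of Schoenberg and Cavaretta [14]. Let $C_{m,j}$ be the best constant in
\[
\|f^{(j)}\|_\infty\le C_{m,j}\|f\|_\infty^{1-j/m}\|f^{(m)}\|_\infty^{j/m}
\]
on $(-\infty,0]$, with $C_{m,0}=1$. For any prescribed positive values of the two norms on the right, one function, a rescaled one-sided Euler spline, has $f^{(j)}(0)$ equal to the right side for all $0\le j<m$ at once. For $m=3$ the constants are $C_{3,1}=(243/8)^{1/3}$ and $C_{3,2}=24^{1/3}$.

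\medskip
\textbf{Corollary 4.1} (\emph{Explicit values}): (i) For $m=2$ with position and velocity sensors,
\begin{equation}
r_*=N_0+\frac{\min\{N_1^2,\,8LN_0\}}{2(k-L)}. \tag{18}
\end{equation}

(ii) For any $m\ge2$ with a position sensor only,
\begin{equation}
\frac{r_*}{N_0}=\max_{s\ge0}\Big[\sum_{j=0}^{m-1}C_{m,j}\frac{s^j}{j!}-\frac{k-L}{2L}\,\frac{s^m}{m!}\Big]. \tag{19}
\end{equation}
For $m=3$ this equals $1+6s+4s^2$, where $s=(4+\sqrt{16+3h})/h$ and $h=2(k-L)/L$.

\medskip
\textbf{Remark 4.1:} By (18), a velocity sensor reduces the least clearance if and only if $N_1<\sqrt{8LN_0}$. Table I shows that one more integrator is costly when only the position is measured.

\begin{center}
{\small Table I. Values of $r_*/N_0$ with a position sensor only}

\begin{tabular}{lcccc}
\hline
$k/L$ & 2 & 3 & 5 & 9\\ \hline
$m=2$ & 5 & 3 & 2 & 1.5\\
$m=3$ & 102.6 & 36.5 & 15.4 & 7.75\\ \hline
\end{tabular}
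\end{center}

\section{UAV control application}

\emph{5.1 Hovering above a surface}

Let $e$ be the height of a UAV, modelled by (1) with $m=2$. The design in [1, Section 8.1] uses a gain limit and a disturbance bound in the ratio $8:4.5$, for which $c_*=43/7\approx6.14$. As an illustration, take $k=8\,$m/s$^2$, $L=4.5\,$m/s$^2$ and a height error of at most $1\,$cm.

The lowest hover height that is both exact and safe is then about $6.14\,$cm. The law (13) attains it with a data window of about $0.094\,$s. Its noise-free approach rate is about $5.83\,$s$^{-1}$, which is optimal. A vertical speed sensor with an error bound of $0.6\,$m/s or more gives no improvement. One with an error bound of $0.2\,$m/s lowers the infimum to about $1.57\,$cm. These numbers come from the formulas, and no flight test is reported.

\bigskip
\emph{5.2 Limitations}

The results are worst-case statements, and a statistical noise model may permit smaller clearances. Sampling, actuator lag and uncertain input gain are not treated. Attainment of $r=r_*$, the optimal rate and the optimal noise gain are proved only for $m=2$ with a position sensor alone. The controller of Theorem 4.1 establishes the threshold, but its constant in (17) is not optimized.

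\section{Conclusions}

Bounded noise and a bounded actuator impose a definite clearance on exact non-overshooting control. For the double integrator with a position sensor it is $(k+3L)/(k-L)$ times the noise bound, and the same factor is the optimal asymptotic noise gain. Both are attained by a relay whose sliding function weighs the braking distance of each possible velocity against the noise needed to conceal it. For longer chains and additional sensors, the infimum of the clearances is (16). In all these cases the noise costs clearance but does not shrink the set of initial states from which overshoot can be avoided.

\bigskip
\textbf{Appendix}

\medskip
\emph{Proof of Lemma 2.1:}

(i) We have $e^{(m)}\le a$ after time $t$, so $e(t+\theta)\le p_{x(t)}(\theta)+a\theta^m/m!$. Take the minimizing $\theta$.

(ii) Suppose that $u=k$ on $[t,s]$. Continue $e$ beyond $s$ with $m$-th derivative $a$. The continued function has $m$-th derivative at least $a$ on $[t,\infty)$, so it is at least $B(x(t))$ there. Its minimum on $[s,\infty)$ is $B(x(s))$. Thus $B(x)$ is nondecreasing on every interval on which it is negative, and (3) follows from $e\ge B(x)$. $\blacksquare$

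\bigskip
\emph{Proof of Theorem 3.1:}

Put $h=\sqrt{N/L}$ and $\nu=\sqrt{8LN}$.

\medskip
\textbf{A. A concealed solution}

We use the parabolic construction of [10, Proposition 3.3]. Suppose that a solution is given on $[0,s]$, with $s\ge0$ and $n(s)=0$. Continue it with zero noise, with disturbance $d^0=0$ on $[s,s+2h]$, and with $d^0=L$ afterwards. Call the result $e^0$.

Fix any $t_1\ge s+t_*$. Define $\delta$ by $\delta(s)=\dot\delta(s)=0$ and
\[
\ddot\delta=\begin{cases}
L&\text{on }[s,s+h),\\
-L&\text{on }[s+h,s+2h),\\
0&\text{on }[s+2h,t_1-\sqrt2h),\\
-2L&\text{on }[t_1-\sqrt2h,t_1].
\end{cases}
\]
Then $\delta$ rises to $N$, rests there, and falls to $\delta(t_1)=-N$ with $\dot\delta(t_1)=-\nu$. Also $|d^0+\ddot\delta|\le L$.

On $[s,t_1]$, the choice $e=e^0+\delta$, $d=d^0+\ddot\delta$, $n=-\delta$ gives the same record $(y,u)$. It is therefore a solution on $[0,t_1]$, and
\begin{equation}
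B(x(t_1))=e^0(t_1)-N-\frac{(\nu-\dot e^0(t_1))_+^2}{2a}\ \le\ e^0(t_1)-c_*N+\frac\nu a\,\dot e^0(t_1). \tag{20}
\end{equation}
Here we used (4) and the tangent inequality $(\nu-w)_+^2\ge\nu^2-2\nu w$. Continue this solution with $d=-L$ and $n=N$. By Lemma 2.1(i), $e$ takes a value at most $B(x(t_1))$ at some finite time.

\medskip
\textbf{B. The two bounds}

For (ii), take $s=0$. Since there is no overshoot, the right side of (20) is nonnegative for every $t_1\ge t_*$. The solution $e^0$ does not depend on $t_1$. Hence $(e^0(t)-c_*N)\exp(at/\nu)$ is nondecreasing on $[t_*,\infty)$, which is (5).

For (i), exactness gives $e^0\to r$. Since $\ddot e^0$ is bounded, also $\dot e^0\to0$. Given an integer $i\ge1$, a large $t_1$ therefore extends the given solution to a time at which $e\le r-c_*N+1/i$. Return the noise continuously to zero, and repeat from there with $i+1$. Each stage lasts at least $t_*$ and leaves the earlier stages unchanged. Together the stages form the required solution. $\blacksquare$

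\bigskip
\emph{Proof of Lemma 3.1:}

Taylor's formula gives
\[
g_t(T)-v(t)T=n(t)-n(t-T)-\int_0^T(T-s)\,d(t-s)\,ds .
\]
Hence $M(v)\le N$, where we omit the index $t$. Call $\xi$ \emph{feasible} if $M(\xi)\le\bar N$. In particular $v$ is feasible.

Let $\xi$ be feasible, and put $\Delta=|\xi-v|$ and $S=M(\xi)+N\le2\bar N$. By (7), $\Delta T\le LT^2+2S$ for $0\le T\le W$. Take $T=\sqrt{2S/L}\le W$, or let $T\downarrow0$ if $S=0$. This gives
\begin{equation}
\Delta^2\le8L\,\big(M(\xi)+N\big). \tag{21}
\end{equation}
We claim that
\begin{equation}
Q^+-Q^-\ge v_+^2-2a\psi(v_-)-\gamma N. \tag{22}
\end{equation}

Case one: $Q^-=0$. Taking $\xi=v$ in (8) gives $Q^+\ge v_+^2-\gamma N$, which implies (22).

In the other cases $Q^->0$, so $Q^-=\xi^2-\gamma M(\xi)$ for some feasible $\xi<0$.

Case two: $Q^->0$ and $v\ge0$. The velocities $\xi$ and $v$ have opposite signs, so $\xi^2+v^2\le\Delta^2\le\gamma(M(\xi)+N)$. Thus $-Q^-\ge v^2-\gamma N$, and (22) follows from $Q^+\ge0$.

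Case three: $Q^->0$ and $v<0$. By (21) and $|\xi|\le v_-+\Delta$,
\[
Q^-\le\Big[(v_-+\Delta)^2-\frac{\gamma}{8L}\Delta^2\Big]+\gamma N .
\]
Since $\gamma\ge8L$ and $\Delta\le a\tau$, the bracket is at most $v_-^2+2a\tau v_-$. If $c>c_*$, its maximum over all $\Delta$ is
\[
\frac{\gamma}{\gamma-8L}\,v_-^2=\frac{c-1}{c-c_*}\,v_-^2 .
\]
This proves (22) for both choices of $\psi$.

Divide (22) by $2a$, and use $y\ge e-N$ and $1+\gamma/(2a)=c$. This gives the left inequality in (10). Reversing the signs of $e,r,u,d,n$ exchanges $Q^+$ and $Q^-$ and gives the right inequality. $\blacksquare$

\bigskip
\emph{Proof of Theorem 3.2:}

The proof has three parts: existence of solutions, convergence and absence of overshoot.

\medskip
\textbf{A. Existence and continuity}

Let $\zeta(t)=\int_0^t(t-s)u(s)\,ds$. The continuous function $f=y-\zeta$ does not depend on $u$, and
\[
g_t(T)=f(t)-f(t-T)+T\dot\zeta(t).
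\]
Hence $M_t(\xi)=\tilde M(t,\xi-\dot\zeta(t))$, where $\tilde M$ is continuous and independent of $u$. The sets $\{\eta:\tilde M(t,\eta)\le\bar N\}$ are locally uniformly bounded in $t$ and have a closed graph. Substituting $\xi=\eta+\dot\zeta$ in (8) shows that $Q^\pm$ are functions of $(t,\dot\zeta)$, upper semicontinuous in $t$ and continuous in $\dot\zeta$.

So $\sigma$ is a function of $(t,\zeta,\dot\zeta)$ that is Borel in $t$ and continuous in $(\zeta,\dot\zeta)$. The law (13) is then a differential inclusion for $\ddot\zeta$. Its right side is bounded, has nonempty compact convex values, and is measurable in $t$ and upper semicontinuous in the state. Such an inclusion has a solution on $[t_0,\infty)$ from any data at any time $t_0$ [15, Section 7].

If $\sup|n|<\bar N$, then $M_t(v(t))<\bar N$. Since $M_t(\xi)$ is convex in $\xi$ and jointly continuous, the endpoints of the feasible interval are continuous in $t$. So are $Q^\pm$ and $\sigma$, which proves (iv).

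\medskip
\textbf{B. Convergence}

Consider times so large that (10) holds. Put
\[
w=e-r-cN-\varepsilon,\qquad P=w+\frac{v_+^2}{2a}-\psi(v_-).
\]
If $P>0$, then $\sigma>\varepsilon$ by (10), so $u=-k$ and $\dot v\le-a$. On an interval where $P>0$, the velocity therefore vanishes at most once, and almost everywhere
\begin{equation}
\dot P=v\Big(1+\frac{\dot v}{a}\Big)\le0\ \ \text{if }v>0,\qquad
\dot P=v+\psi'(v_-)\dot v\le v\ \ \text{if }v<0. \tag{23}
\end{equation}
If $P$ stayed positive forever, then $v\to-\infty$, and (23) would give $P\to-\infty$. Also by (23), $P$ cannot become positive after being nonpositive. Hence $P\le0$ from some finite time on.

From then on, $w>0$ implies
\begin{equation}
\dot w=v<0\quad\text{and}\quad\psi(-\dot w)\ge w. \tag{24}
\end{equation}
In particular $w_+$ is nonincreasing.

With the choice (12), this gives $\dot w\le-\mathrm{const}\cdot\sqrt w$ while $w>0$. So $w_+$ vanishes in finite time.

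With the choice (11), let $q>0$ solve $\psi(q)=w$. Then $q\le w/\tau$, and therefore
\begin{equation}
-\dot w\ge q=\frac{w}{\tau+q/(2a)}\ge\frac{w}{\tau+w/(2a\tau)}. \tag{25}
\end{equation}
Thus $t+\tau\ln w+w/(2a\tau)$ is nonincreasing while $w>0$, which gives $w\le C\exp(-t/\tau)$.

The same argument applies to $r-e-cN-\varepsilon$, by the right inequality in (10). This proves (i) and (ii).

\medskip
\textbf{C. Absence of overshoot}

The function $B=e-v_-^2/(2a)$ satisfies $\dot B=v+v_-\dot v/a$ almost everywhere. Suppose that $B<0$. If $v\ge0$, then $\dot B\ge0$. If $v<0$, then $u=k$. For $t<W$ this holds by definition. For $t\ge W$ it holds because (10), with $N=\bar N$, gives
\[
\sigma\le B-r+c\bar N<-\varepsilon .
\]
Hence $\dot v\ge a$, and again $\dot B\ge0$. So $B$ is nondecreasing while negative, and (3) follows. $\blacksquare$

\bigskip
\emph{Proof of Theorem 3.3:}

A controller with asymptotic noise gain $c$ is exact at $0$. Theorem 3.1(i) then gives $c\ge c_*$.

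For the stated law, the relation $W=2\sqrt{\bar N/L}$ holds at each time, and the existence proof above is unchanged. Let $N>\limsup|n|$. For large $t$ we have $|n|\le N$ on $[t/2,t]$ and $N\le\bar N(t)$. Lemma 3.1 therefore applies with (11) and an increasing $\tau(t)=O(t)$.

The derivative of $P$ gains the term $-\dot\tau v_-\le0$. So the inequalities in (23), and then (24) and (25), remain valid. Since $w_+$ is eventually nonincreasing, (25) gives $\dot w\le-w/(\tau(t)+C)$ while $w>0$. The integral of $1/(\tau(t)+C)$ diverges, so $w_+\to0$. By symmetry, $\limsup|e|\le c_*N$. Let $N$ decrease to $\limsup|n|$. $\blacksquare$

\bigskip
\emph{Proof of Theorem 4.1:}

Part A proves the lower bound. Parts B--D prepare an estimator, a tracking law and a family of references. Part E combines them with a backup manoeuvre, a device familiar from safety filters such as [6].

Write $\mathbf r=(r,0,\dots,0)$ and $\|x\|=\max_j|x_j|^{1/(m-j)}$. The latter satisfies the triangle inequality. On an interval of length $h$, Taylor's formula and the equivalence of norms on polynomials give
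\[
|\delta^{(j)}|\le C\big(h^{-j}\sup|\delta|+h^{m-j}\sup|\delta^{(m)}|\big),\qquad j<m .
\]
In particular $e\to r$ implies $x\to\mathbf r$. Taking $h=(\lambda/2)^{1/m}$ also gives
\begin{equation}
\|\jet\delta\|\le C\lambda^{1/m}\quad\text{on }I,\qquad\text{if }\delta\in\mathcal F(I,\lambda),\ |I|\ge1,\ 0\le\lambda\le2. \tag{26}
\end{equation}
The compactness statements below, and the compactness of $K$, follow from (26) and the Arzel\`a--Ascoli theorem. In this proof, constants $C$ may depend on the plant bounds and the design, but not on the initial state, $d$ or the noises.

\medskip
\textbf{A. Lower bound}

Choose $\delta\in\mathcal F((-\infty,0],1)$ whose jet $\xi$ at $0$ satisfies $B(\xi)=-r_*$. Fix $0<\lambda<1$ and a smooth function $\chi:[-1,0]\to[0,1]$ that is $0$ near $-1$ and $1$ near $0$. By (26) and the Leibniz rule, for large $T$ the function
\[
\delta_T(t)=\lambda\chi(t/T)\delta(t)
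\]
belongs to $\mathcal F([-T,0],1)$. Its jet is $0$ at $-T$ and $\lambda\xi$ at $0$.

Let $e^0$ be a noise-free solution from the given state, with the periodic disturbance
\[
d^0(t)=-\tfrac12\delta_T^{(m)}(t-iT),\qquad (i-1)T<t\le iT,\quad i=1,2,\dots
\]
Fix $i$. On the $i$-th period only, replace $e^0$ by $e^0+\delta_T(\cdot-iT)$ and $d^0$ by $-d^0$, and take $n_j=-\delta_T^{(j)}(\cdot-iT)$. The record is unchanged, so this is a solution on $[0,iT]$. Continue it with $d=-L$ and constant noises. Since there is no overshoot, Lemma 2.1(i) gives
\[
B\big(\jet e^0(iT)+\lambda\xi\big)\ge0 .
\]
By exactness, $\jet e^0(iT)\to\mathbf r$. Hence $r+B(\lambda\xi)\ge0$. Letting $\lambda\to1$ proves (i).

\medskip
\textbf{B. Estimates from a finite window}

Now let $r>r_*$. Put $K'=\{\jet\delta(0):\delta\in\mathcal F([-W,0],1+\eta)\}$. As $W\to\infty$ and $\eta\to0$, these compact sets decrease to $K$. By continuity of (2), we can fix $W\ge1$, $\eta\in(0,1)$ and $\beta\in(0,a)$ such that
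\begin{equation}
r+B_{a-\beta}(\xi+z)>0\qquad\text{for all }\xi\in K',\ \|z\|\le\eta. \tag{27}
\end{equation}

For $t\ge W$, a \emph{candidate} is a function $\tilde e$ on $[t-W,t]$ with Lipschitz $(m-1)$-th derivative and $|\tilde e^{(m)}-u|\le L$. Its \emph{residual} is $\max_{j\in J}\sup|y_j-\tilde e^{(j)}|/N_j$. Let $X(t)$ be the set of jets at $t$ of candidates with residual at most $1$, and put
\[
\underline B(t)=\min_{\xi\in X(t)}B(\xi).
\]
Let $\hat x(t)$ be the componentwise minimum of the jets at $t$ of the candidates with least residual. All these minima exist by compactness, and all are determined by the record.

The true error $e$ is a candidate, with residual $\ell_W(t)=\max_{[t-W,t]}\ell\le1$. A candidate with residual $\lambda$ differs from $e$ by an element of $\mathcal F([t-W,t],\lambda+\ell_W)$. Hence $x\in X$, and
\begin{equation}
\|\hat x-x\|\le C\ell_W^{1/m},\qquad \sup_{\xi\in X}\|\xi-x\|\le C,\qquad X-x\subset K'\ \text{ if }\ell_W\le\eta. \tag{28}
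\end{equation}

Written for $\tilde e-e$, the defining conditions involve only $d$ and the noises. So $X-x$ and $\hat x-x$ do not depend on $u$. By compactness, $X$ has a closed graph and $\underline B$ is lower semicontinuous. The least residual is continuous in $t$: it is lower semicontinuous by compactness, and upper semicontinuous because a candidate can be extended slightly beyond its window. Therefore each component of $\hat x-x$ is lower semicontinuous, and in particular Borel.

\medskip
\textbf{C. A tracking relay}

We use a controllability function of Korobov's type [16]. Write the chain as $\dot z=Az+b(u+d')$, with $|d'|\le L+\beta$, and put
\[
S(\theta)=\int_0^\theta(\theta-s)\exp(-As)\,bb^\top\exp(-A^\top s)\,ds .
\]
For $\theta>0$, both $S$ and its derivative $S'$ are positive definite. With $D_\theta=\operatorname{diag}(\theta^m,\dots,\theta)$, scaling and integration by parts give
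\[
S(\theta)=D_\theta S(1)D_\theta,\qquad AS+SA^\top=\theta bb^\top-S'.
\]
For $z\ne0$, the equation $z^\top S(\Theta)^{-1}z=1$ thus defines a smooth function $\Theta(z)>0$ with $\Theta(D_\lambda z)=\lambda\Theta(z)$. Put $\Theta(0)=0$. Then $\Theta$ lies between two positive multiples of $\|z\|$.

With $q=S(\Theta)^{-1}z$, differentiation gives
\[
\nabla\Theta=\frac{2q}{q^\top S'q},\qquad \nabla\Theta\cdot Az=-1+\frac{\Theta\,(b^\top q)^2}{q^\top S'q}.
\]
Let $H=b^\top\nabla\Theta$, with $H(0)=0$. Off the origin, $H$ and $\nabla\Theta\cdot Az$ are continuous and invariant under $D_\lambda$, and the second equals $-1$ where the first vanishes. By compactness there is $\alpha>0$ with
\[
\nabla\Theta\cdot Az-\alpha|H(z)|\le-\tfrac12\qquad(z\ne0).
\]
After replacing $\Theta(z)$ by $\Theta(\alpha z/(a-\beta))$, and $H$ accordingly, this holds with $\alpha=a-\beta$.

Apply $u\in-k\Sign H(\hat z)$, where $\hat z$ is an estimate of $z$. Then $H(z)u\le-k|H(z)|+2k|H(\hat z)-H(z)|$, and so, for $z\ne0$,
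\[
\dot\Theta\le-\tfrac12+2k|H(\hat z)-H(z)| .
\]
By invariance and uniform continuity, the right side is at most $-1/4$ when $\|z\|\ge C\|\hat z-z\|$. Consequently, if $\|\hat z-z\|\le E$ on $[t_0,t]$, then
\begin{equation}
\Theta(z(t))\le\max\{\Theta(z(t_0))-(t-t_0)/4,\ CE\}. \tag{29}
\end{equation}

\medskip
\textbf{D. Nonnegative references}

Fix $A_0\ge1$ larger than $(k+L)(m!/a)^{1-j/m}$ for all $1\le j<m$. Define
\[
G=\{\xi:\ \xi_0\ge1,\quad 0\le\xi_j\le A_0\,\xi_0^{1-j/m}\ \ (1\le j<m)\}.
\]
Under $u=k$ we have $a\le e^{(m)}\le k+L$. After a time $s$, the component $x_j$ then lies between $as^{m-j}/(m-j)!$ and $(k+L)s^{m-j}/(m-j)!$, up to terms of lower order in $s$. By (28), $\hat x-\mathbf r\in G$ for all large $s$, uniformly over bounded sets of starting states.

For $\xi\in G$ and $\Lambda\ge1$, put $T=\Lambda\xi_0^{1/m}$ and
\[
\rho(s)=p_\xi(s)\,\big(1-(s/T)^m\big)_+^m,\qquad s\ge0 .
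\]
Then $\jet\rho(0)=\xi$, and $\rho^{(m-1)}$ is Lipschitz. Since $\xi_jT^j\le A_0T^m/\Lambda$ for $j<m$, we have $|p_\xi^{(i)}|\le mA_0T^{m-i}/\Lambda$ on $[0,T]$. The $i$-th derivative of the second factor is bounded there by a constant times $T^{-i}(1-s/T)^{m-i}$. Also $p_\xi\ge\xi_0$. Hence, for $0\le s<T$,
\begin{equation}
\rho(s)\ge\Lambda^{-m}(T-s)^m,\qquad |\rho^{(j)}(s)|\le\frac{C_0}{\Lambda}(T-s)^{m-j}\quad(0\le j\le m), \tag{30}
\end{equation}
where $C_0$ depends only on $m$ and $A_0$. Fix $\Lambda\ge\max\{1,C_0/\beta\}$, so that $|\rho^{(m)}|\le\beta$.

\medskip
\textbf{E. The controller}

The controller alternates between two modes, and starts with a retreat at $t=0$.

\emph{Retreat.} Apply $u=k$. A retreat begun at $t_0$ ends at the first $t_1\in\{t_0+W,t_0+2W,\dots\}$ at which $\hat x(t_1)-\mathbf r\in G$. Such a time exists by Part D.

\emph{Approach.} Let $\rho$ be the reference for $\xi=\hat x(t_1)-\mathbf r$. Put
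\[
z=x-\mathbf r-\jet\rho(t-t_1),\qquad \hat z=\hat x-\mathbf r-\jet\rho(t-t_1),
\]
and apply $u\in-k\Sign H(\hat z)$. The approach ends at the first $t\ge t_1$ with $\underline B(t)\le0$, if there is one. We call this an \emph{alarm}, and a new retreat begins there.

Solutions exist and extend within each mode, by the measurability in Part B and the existence theorem used for Theorem 3.2. Each retreat lasts at least $W$, so mode changes do not accumulate.

Before the end of an approach we have $B(x)\ge\underline B>0$. Hence $u=k$ whenever $B(x)<0$, and Lemma 2.1(ii) gives (3).

During an approach, $z$ obeys the system of Part C with $d'=d-\rho^{(m)}$, and $\hat z(t_1)=0$. By (28) and (29), up to and including its end,
\begin{equation}
\|z(t)\|\le C\sup_{[t_1,t]}\ell_W^{1/m}\le C. \tag{31}
\end{equation}
Put $s=t-t_1$. For $\xi\in X(t)$, put $\omega=z+\xi-x$, so that $\xi=\mathbf r+\jet\rho(s)+\omega$ and $\|\omega\|\le C$. Taylor's formula for $\rho$ gives
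\begin{equation}
B(\xi)\ge r+\min_{\theta\ge0}\Big[\rho(s+\theta)+p_\omega(\theta)+\frac{(a-\beta)\theta^m}{m!}\Big]. \tag{32}
\end{equation}
This has two consequences.

1) \emph{Small noise causes no alarm.} Choose $\ell_0\in(0,\eta]$ so that $\ell_W\le\ell_0$ on $[t_1,t]$ gives $\|z(t)\|\le\eta$ in (31). Suppose that $\ell\le\ell_0$ on $[t_1-W,\infty)$. Then (27), (28), (32) and $\rho\ge0$ give $\underline B>0$, so the approach never ends.

2) \emph{The state is uniformly bounded after the first alarm.} At an alarm, the bracket in (32) is negative for some $\xi$ and $\theta$. Since $\rho\ge0$ and $\|\omega\|\le C$, this forces $\theta\le C$, and then $\rho(s+\theta)\le C$. The first bound in (30) gives $T-s\le C$. The second gives $\|\jet\rho(s)\|\le C$. Thus $\|x\|\le C$ at every alarm. By Part D, the following retreat has bounded duration, so its states and the next reference are bounded. With (31), $\|x\|\le C$ at all times after the first alarm.

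If there are infinitely many alarms, then $\limsup\ell\ge\ell_0$ by 1), and (17) follows from 2). Otherwise the last approach continues forever and its reference is eventually zero. Then (28) and (29) give $\limsup\|x-\mathbf r\|\le C(\limsup\ell)^{1/m}$, which implies (17). If the noises eventually vanish, the second case holds, and (29) with $E=0$ gives $x=\mathbf r$ after a finite time. $\blacksquare$

\bigskip
\emph{Proof of Corollary 4.1:}

(i) Let $w=\min\{N_1,\sqrt{8LN_0}\}$. For $\delta\in\mathcal F((-\infty,0],1)$, Taylor's formula gives $|\dot\delta(0)|T\le2N_0+LT^2$ for all $T>0$. Hence $|\dot\delta(0)|\le w$, and $r_*\le N_0+w^2/(2a)$. For equality, take $\delta$ constant until time $-w/(2L)$ and $\ddot\delta=-2L$ afterwards, with $\delta(0)=-N_0$. Its total fall is $w^2/(4L)\le2N_0$, so it is admissible, and $\dot\delta(0)=-w$.

(ii) By the theorem of [14], the vector with components $C_{m,j}N_0^{1-j/m}(2L)^{j/m}$ belongs to $K$ and dominates every element of $K$ componentwise. It therefore attains the maximum in (16). The substitution $\theta=(N_0/(2L))^{1/m}s$ gives (19).

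For $m=3$, the substitution $\theta=(12N_0/L)^{1/3}s$ gives instead
\[
r_*/N_0=\max_{s\ge0}\,[\,1+9s+12s^2-hs^3\,].
\]
The maximizer is the positive root of $hs^2=3+8s$, and the maximum is $1+6s+4s^2$. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{1} X. Wang and X. Mao, Non-overshooting sliding mode for UAV control, arXiv:2405.01087, 2024.
\bibitem{2} M. Krstic and M. Bement, Nonovershooting control of strict-feedback nonlinear systems, \emph{IEEE Trans. Automat. Control} 51 (2006), 1938--1943.
\bibitem{3} A. Polyakov and M. Krstic, Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback, \emph{IEEE Trans. Automat. Control} 68 (2023), 6434--6449.
\bibitem{4} M. Ruderman and D. Efimov, Non-overshooting quasi-continuous sliding mode control for second-order systems, \emph{Eur. J. Control} 85 (2025), 101355.
\bibitem{5} M. Ruderman and D. Efimov, Modified global finite-time quasi-continuous second-order robust feedback control, arXiv:2512.05727, 2025.
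\bibitem{6} D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames and J. W. Burdick, Output feedback backup control barrier functions: safety guarantees under input bounds and state estimation error, arXiv:2604.19893, 2026.
\bibitem{7} A. Levant, Higher-order sliding modes, differentiation and output-feedback control, \emph{Int. J. Control} 76 (2003), 924--941.
\bibitem{8} A. Levant, Homogeneity approach to high-order sliding mode design, \emph{Automatica} 41 (2005), 823--830.
\bibitem{9} M. Zapf, B. Andritsch, L. Fridman and M. Horn, Implicit discretization of PID-like sliding-mode control with third-order output accuracy, arXiv:2611.17863, 2026.
\bibitem{10} R. Seeber and H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, \emph{Automatica} 148 (2023), 110725; arXiv:2111.12638.
\bibitem{11} R. Seeber and H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564, 2026.
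\bibitem{12} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{13} F. Dinuzzo and A. Ferrara, Higher order sliding mode controllers with optimal reaching, \emph{IEEE Trans. Automat. Control} 54 (2009), 2126--2136.
\bibitem{14} I. J. Schoenberg and A. Cavaretta, Solution of Landau's problem concerning higher derivatives on the halfline, MRC Technical Summary Report 1050, University of Wisconsin, 1970.
\bibitem{15} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{16} V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, \emph{Mat. Sb.} 109(151) (1979), 582--606.
\end{thebibliography}

\end{document}
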